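# dyadGrad: A Near-Optimal Stochastic Method for High-Dimensional Strongly Convex Losses with Unknown Per-Parameter Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) can be much faster when each parameter has its own step size. Optimizers such as AdaGrad, Adam and diffGrad try to infer these step sizes from noisy gradients. This paper determines the cost of that inference when the sample losses are smooth and convex and their mean is strongly convex. Let $\kappa$ be the condition number and $\sigma^2$ the gradient variance at the optimum, both measured in an unknown per-parameter scaling. If the scaling is given, SGD reaches accuracy $\epsilon$ with $\tilde O(\kappa+\kappa\sigma^2/\epsilon)$ gradients. We propose dyadGrad, which needs $\tilde O(\kappa^{3/2}+\kappa\sigma^2/\epsilon)$ gradients without it. The dimension and the range of the scaling enter only through logarithms. The method has no learning rate, uses each sample once, and updates each parameter from its own gradients alone. We also prove that, for $\sigma>0$ and polynomially large dimension, this bound is optimal up to logarithmic factors. The lower bound covers all randomized gradient methods, including those that reuse samples and take gradient differences on the same minibatch.

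## I. Introduction

Most large models are trained by SGD or one of its variants. A basic weakness of SGD is that one learning rate must serve all parameters, although the loss may be steep in some of them and flat in others. AdaGrad [2] therefore divides each coordinate of the gradient by the root of its accumulated squares. Adam [3] uses moving averages and adds momentum. AMSGrad [4] keeps a running maximum in the denominator. Dubey et al. [1] argued that the *change* of the gradient should be used as well. Their diffGrad method multiplies the Adam step by a friction coefficient computed from two consecutive gradients, with the aim of preventing overshoot. Gradient differences also drive the recent AdaGrad-Diff [5].

These methods rest on the expectation that a parameter can find its proper step size by watching its own noisy gradients. The natural test is a comparison with SGD run with the best fixed per-parameter step sizes. We ask how close an optimizer can come to this benchmark, and whether it helps to measure gradient changes more carefully than diffGrad does.

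Earlier comparisons of this kind mostly concern exact gradients. Multidimensional backtracking [6] matches the best diagonal preconditioner up to a factor $\sqrt{2d}$, where $d$ is the number of parameters. For quadratics, Jambulapati et al. [7] compute a near-optimal diagonal preconditioner from $\tilde O(\kappa^{3/2})$ exact matrix-vector products. They also show that scaling by the Hessian diagonal can leave a condition number of order $\kappa^2$. An exact-gradient version with known optimal value is treated in [8].

For stochastic gradients, Zhang et al. [9] learn a matrix step size by online gradient descent. The bounds for AdaGrad in [10] involve the sum of the coordinate smoothness constants times a squared $\ell_\infty$ diameter, so they deteriorate when individual parameters are rescaled. Scale-invariant online learners [11], [12] avoid this for linear models, where the features are seen before the prediction is made. For general losses, an unexpectedly large gradient adds a further term to the regret [12], [13]. To our knowledge, the dimension-free complexity of the stochastic problem was not known.

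The contributions of this paper, all for smooth convex sample losses with a strongly convex mean, are as follows:

- We propose dyadGrad, a per-parameter optimizer with momentum on dyadic time scales. Its only inputs are a budget and a crude bound that enters logarithmically.
- We prove that it needs $\tilde O(\kappa^{3/2}+\kappa\sigma^2/\epsilon)$ stochastic gradients. The noise term matches that of the best per-parameter step sizes up to logarithms.
- We prove a lower bound of order $\kappa^{3/2}\log(\Delta/\epsilon)+\kappa\sigma^2/\epsilon$, where $\Delta$ is the initial gap, for $\sigma>0$ and polynomially large dimension. Unknown step sizes thus raise the exponent of the optimization term from $1$ to $3/2$.
- In this regime, neither gradient differences on a common minibatch nor communication between parameters can improve on dyadGrad by more than logarithmic factors in the worst case.

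Section II gives the preliminaries and Section III describes dyadGrad. Sections IV and V state the upper and lower bounds. Section VI compares them, and Section VII concludes. The proofs are in the appendix.

## II. Preliminaries

We minimize $f(\theta)=\mathbb E f_\zeta(\theta)$ over $\theta\in\mathbb R^d$, where the sample $\zeta$ may be an example or a minibatch. We assume that $f$ is finite and $\nabla f=\mathbb E\nabla f_\zeta$. With $g_t=\nabla f_{\zeta_t}(\theta_t)$, diffGrad updates the $i$th parameter by

$$\theta_{t+1,i}=\theta_{t,i}-\frac{\alpha_t}{1+e^{-|g_{t,i}-g_{t-1,i}|}}\cdot\frac{\hat m_{t,i}}{\sqrt{\hat v_{t,i}}+\epsilon_0},$$

where $\hat m$ and $\hat v$ are the moments of Adam. This rule is *entrywise*: parameter $i$ sees only the $i$th entries of the gradients. It is also *single-pass*: every gradient uses a fresh sample.

For positive numbers $L_1,\dots,L_d$, let $\|x\|_L^2=\sum_iL_ix_i^2$ and $\|g\|_*^2=\sum_ig_i^2/L_i$. Let $B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and define $B_\zeta$ in the same way from $f_\zeta$. Write $\theta^*$ for the minimizer and $F=f-f(\theta^*)$.

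**Definition.** A problem belongs to $\mathcal P(\kappa,\sigma,\Delta)$ if $F\le\Delta$ at the starting point and there are $L_1,\dots,L_d>0$ such that, for all $x,y,\zeta$,

$$0\le B_\zeta(x,y)\le\tfrac12\|x-y\|_L^2,\qquad B(x,y)\ge\tfrac1{2\kappa}\|x-y\|_L^2,\qquad \mathbb E\|\nabla f_\zeta(\theta^*)\|_*^2\le\sigma^2. \tag{1}$$

The numbers $L_i$ are not given to the optimizer. Applying [15, Theorem 2.1.5] to each rescaled sample loss gives the standard inequality

$$\mathbb E\|\nabla f_\zeta(x)-\nabla f_\zeta(y)\|_*^2\le2B(x,y). \tag{2}$$

If $L$ is known, SGD with step sizes proportional to $1/L_i$ reaches $\mathbb EF\le\epsilon$ with

$$O\big(\kappa\log(\kappa\Delta/\epsilon)+\kappa\sigma^2/\epsilon\big) \tag{3}$$

gradients [14]. This is our benchmark.

For the lower bound we allow a wider class of methods. In one *call*, a *general optimizer* chooses any point and either a fresh sample or any sample drawn earlier. It receives the value and gradient of that sample loss at that point, and nothing else about the sample. It may be randomized and has unlimited memory and computation. Throughout, $\log$ has base 2.

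## III. Proposed dyadGrad Optimization

The method runs $S$ epochs, each started at the output of the previous one. Its other inputs are an epoch length $T=8^J$ with $J\ge1$, and a large number $R$. Set

$$\delta=R^{-3},\qquad n=T^{2/3},\qquad n_j=2^jn,\qquad \gamma_j=\frac{T}{8(J+1)n_j}\qquad(0\le j\le J).$$

The steps $1,\dots,T$ are cut into consecutive *level-$j$ blocks* of length $n_j$. Note that $n_J=T$. We describe one epoch started at $\theta_0$. All operations are entrywise.

**Warm-up.** Draw $T$ gradients at $\theta_0$, and let $v_0$ be $\delta^2$ plus the sum of their squares. Set $h_0=\sqrt{v_0}$ and $p_1^+=p_1^-=\delta$. Then perform the next three operations for $t=1,\dots,T$.

**Momentum.** Let $a_{j,t}$ be the average of the iterates over the level-$j$ block preceding the one that contains $t$. In the first block, let $a_{j,t}=\theta_0$. Set

$$w_t=\theta_0+p_t^+-p_t^-,\qquad \theta_t=\frac{w_t+\sum_{j=0}^J\gamma_ja_{j,t}}{1+\sum_{j=0}^J\gamma_j}. \tag{4}$$

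**Moments.** Draw $g_t=\nabla f_{\zeta_t}(\theta_t)$ with a fresh sample. Let $m_t$ be the sum of the gradients so far in the current level-0 block, including $g_t$. Set

$$v_t=v_{t-1}+g_t^2,\qquad \hat h_t=\max\{\sqrt{v_t},\,|m_t|\}. \tag{5}$$

**Friction.** In each coordinate, set

$$(h_t,\;p_{t+1}^\pm)=\begin{cases}\Big(h_{t-1},\;p_t^\pm\big(1\mp\frac{g_t}{2h_{t-1}}\big)\Big)&\text{if }\hat h_t\le h_{t-1},\\[4pt](2\hat h_t,\;\delta)&\text{otherwise (a reset).}\end{cases} \tag{6}$$

The epoch outputs $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$. It uses $2T$ gradients and stores $O(\log T)$ numbers per parameter.

The main danger is overshoot: a parameter may meet a very large gradient after it has already moved far. This can happen to different parameters at different times. The analysis must therefore control a sum over parameters of maxima over time, which a bound on the loss at each time does not provide.

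Two features deal with this. Including $|m_t|$ in (5) prevents $p^\pm$ from growing by more than a constant factor in $n$ steps. The anchors in (4) make the gradient differences at every dyadic lag square-summable, which bounds the required maxima. Gradient differences thus govern the analysis, although the method never computes one.

Several ingredients have known origins. The multiplicative update is in the style of exponentiated gradient [20] and coin betting [21], and we analyze it by clipping as in [13]. Querying at an average of a learner's proposals, and retaining the resulting Bregman terms, follows [16], [17]. Anchors formed from block averages appear in [18], and sums over several lags recall Zames–Falb multipliers [19]. The bound on the maxima is a Rademacher–Menshov chaining argument.

## IV. Convergence Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a problem in $\mathcal P(\kappa,\sigma,\Delta)$. Suppose that $R$ is at least each of $d,T,S,\Delta,\sigma^2,L_i,1/L_i$, and that*

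$$T\ge C\kappa^{3/2}\log^6R.$$

*Then there is an event $\mathcal G$ of probability at least $1-1/R$ such that the output $\hat\theta$ of dyadGrad satisfies*

$$\mathbb E\big[F(\hat\theta)\mathbf 1_{\mathcal G}\big]\le4^{-S}\Delta+\frac{C\kappa\sigma^2\log^2R}{T}+R^{-3}.$$

The proof is given in Appendix A. The method does not use $L$, $\kappa$ or $\sigma$, so the bound holds for every scaling that meets the hypotheses. Only a second moment of the noise at the optimum is assumed.

**Corollary 1.** *Let $\epsilon\le\Delta/2$, and let $P\ge2$ bound $d,\kappa,\Delta,\sigma^2,1/\epsilon,L_i,1/L_i$. With suitable $R,S,T$, dyadGrad attains $F(\hat\theta)\le\epsilon$ on $\mathcal P(\kappa,\sigma,\Delta)$ with probability at least $2/3$, using*

$$O\Big(\Big(\kappa^{3/2}\log^6P+\frac{\kappa\sigma^2}{\epsilon}\log^2P\Big)\log\frac\Delta\epsilon\Big)$$

*gradients.*

*Proof.* Take $R=C'P^4$ with $C'$ a large constant. Take the least admissible $S$ and $T$ that make each term in Theorem 1 at most $\epsilon/16$. By Markov's inequality, the failure probability is at most $3/16+1/R\le1/3$. ∎

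The exponent arises from two requirements, each up to logarithms. Blocks must have length about $\kappa$ for strong convexity to absorb the overshoot. An epoch must contain about $\sqrt\kappa$ blocks for the delay caused by friction to be harmless.

## V. Worst-Case Analysis

We now show that the product of these two quantities cannot be avoided.

**Theorem 2.** *Let $\kappa\ge10^3$, $\sigma>0$ and $0<\epsilon\le10^{-5}\Delta$. There is a dimension $d_0$, polynomial in $\kappa$, $\Delta/\epsilon$ and $\Delta/\sigma^2$, such that the following holds for $d\ge d_0$. Suppose that a general optimizer makes at most $N$ calls and attains $F(\hat\theta)\le\epsilon$ with probability at least $2/3$ on every problem in $\mathcal P(\kappa,\sigma,\Delta)$ with $1\le L_i\le\kappa$. Then, for an absolute constant $c>0$,*

$$N\ge c\Big(\kappa^{3/2}\log\frac\Delta\epsilon+\frac{\kappa\sigma^2}\epsilon\Big).$$

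The second term is classical [24]. The first comes from the synthetic loss below. It builds on Nesterov's chain [15], the flattened links of Woodworth and Srebro [22], and the rarely revealed links of Arjevani et al. [23]. The new point is that the rare links lie almost entirely in a hidden set of coordinates.

Fix integers $M\ge2$ and $K\ge2M$, an even integer $b$, and $0<\omega\le1/M$. Split $Kb$ coordinates into $K$ groups of size $b$, and split each group into pairs. In each pair, independently and uniformly, call one coordinate *stiff* and the other *soft*.

Let $c_{2k-1}$ be supported on group $k$, with independent uniform entries $\pm b^{-1/2}$. Obtain $c_{2k}$ from it by reversing the signs on the stiff coordinates. The vectors $c_1,\dots,c_{2K}$ are orthonormal. Put $z_l=\langle c_l,\theta\rangle$ and

$$q=1-\frac1M,\qquad \eta=\frac{\omega}{256KM^2},\qquad r=r(\theta)=\eta\sqrt{1+\|\theta\|^2}.$$

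A sample consists of independent bits $\zeta(1),\dots,\zeta(K)$, each equal to 1 with probability $M^{-2}$. For odd $l$, let $q_l=q$ and $W_l=1$. For $l=2k$, let $q_l=1$ and $W_l=M^2\zeta(k)$. With $y_l=(z_l-q_lz_{l-1},\,\omega z_l)\in\mathbb R^2$, define

$$f_\zeta(\theta)=\frac{1+\omega}2\|\theta\|^2-\frac12\sum_{l=1}^{2K}(|z_l|-8r)_+^2+\frac{(z_1-1)^2}{2M}+\frac12\sum_{l=2}^{2K}W_l\,(\|y_l\|-\omega r)_+^2. \tag{7}$$

Here $\kappa$ is of order $M^2$, and each constant-factor gain in accuracy requires crossing about $M$ groups. An optimizer that knows the stiff coordinates can compute $c_{2k}$ from $c_{2k-1}$. Any other optimizer must wait about $M^2$ calls for the bit $\zeta(k)$. It cannot study later groups in the meantime, because the loss is isotropic in them at the points it can find. Appendix B makes this precise.

**Corollary 2.** *Under the conditions of Theorem 2, the minimax number of calls is $\kappa^{3/2}+\kappa\sigma^2/\epsilon$, up to factors polylogarithmic in the bound $P$ of Corollary 1. An entrywise single-pass optimizer attains it.*

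## VI. Comparison and Analysis

Table I summarizes the results, with logarithmic factors omitted.

**Table I.** Stochastic gradients needed on $\mathcal P(\kappa,\sigma,\Delta)$.

| Optimizer | Scaling known | Number of gradients |
|---|---|---|
| SGD with the best per-parameter steps [14] | yes | at most $\kappa+\kappa\sigma^2/\epsilon$ |
| dyadGrad | no | at most $\kappa^{3/2}+\kappa\sigma^2/\epsilon$ |
| Any general optimizer ($\sigma>0$, large $d$) | no | at least $\kappa^{3/2}+\kappa\sigma^2/\epsilon$ |

When $\epsilon\le\sigma^2/\sqrt\kappa$, dyadGrad matches (3) up to logarithms. When $\epsilon\ge\sigma^2$, under the conditions of Theorem 2, every optimizer loses a factor of about $\sqrt\kappa$ against it.

Theorem 2 does not cover small dimension or the exact value $\sigma=0$, and it does not apply to exact gradients. We have not optimized the logarithms in Theorem 1. We report no experiments and make no claim about non-convex losses.

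## VII. Conclusion

For smooth convex sample losses with a strongly convex mean, each parameter can adapt from its own noisy gradients, with only logarithmic dependence on the dimension. The statistical cost is that of the best fixed per-parameter step sizes, up to logarithms. The optimization cost rises from $\kappa$ to $\kappa^{3/2}$. In high dimension and with positive noise, no use of gradient differences removes this increase.

## References

[1] S. R. Dubey, S. Chakraborty, S. K. Roy, S. Mukherjee, S. K. Singh, B. B. Chaudhuri, "diffGrad: An optimization method for convolutional neural networks," arXiv:1909.11015.

[2] J. Duchi, E. Hazan, Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," JMLR, 2011.

[3] D. Kingma, J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[4] S. Reddi, S. Kale, S. Kumar, "On the convergence of Adam and beyond," ICLR, 2018.

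[5] M. Bojović, S. Salzo, M. Pontil, "AdaGrad-Diff: A corrected version of the adaptive gradient algorithm for composite optimization," arXiv:2602.13112.

[6] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," arXiv:2306.02527.

[7] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265.

[8] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets, "LongTails: Automated research in optimization," arXiv:2611.13872.

[9] W. Zhang, W. Gao, Y. Ye, M. Udell, "Stochastic gradient methods with online scaling," arXiv:2609.11751.

[10] Y. Liu, R. Pan, T. Zhang, "AdaGrad under anisotropic smoothness," ICLR, 2025.

[11] M. Kempka, W. Kotłowski, M. Warmuth, "Adaptive scale-invariant online algorithms for learning linear models," ICML, 2019.

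[12] Z. Mhammedi, W. Koolen, "Lipschitz and comparator-norm adaptivity in online learning," COLT, 2020.

[13] A. Cutkosky, "Artificial constraints and hints for unbounded online learning," COLT, 2019.

[14] S. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," ICML, 2019.

[17] P. Joulani, A. Raj, A. György, C. Szepesvári, "A simpler approach to accelerated optimization: Iterative averaging meets optimism," ICML, 2020.

[18] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," JMLR, 2018.

[19] G. Zames, P. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," SIAM J. Control, 1968.

[20] J. Kivinen, M. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," Information and Computation, 1997.

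[21] F. Orabona, D. Pál, "Coin betting and parameter-free online learning," NeurIPS, 2016.

[22] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," Mathematical Programming, 2023.

[24] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

## Appendix

### A. Convergence Proof

We first study one epoch, translated so that $\theta_0=0$. Put $F_0=F(0)$ and $\Lambda=\lceil20\log R\rceil\ge J+1$. The symbol $\lesssim$ hides absolute constants that do not depend on $C$.

For each coordinate, define a metric $\rho_i(x,y)$ on pairs of points (possibly vanishing on distinct points) by

$$\rho_i(x,y)^2=\frac{L_i}\kappa(x_i-y_i)^2+\frac1{L_i}\mathbb E_\zeta\big(\partial_if_\zeta(x)-\partial_if_\zeta(y)\big)^2.$$

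It satisfies the triangle inequality. By (1) and (2), $\sum_i\rho_i(x,y)^2\le4B(x,y)$. Also $|x_i-y_i|\le\lambda_i\rho_i(x,y)$, where $\lambda_i=\sqrt{\kappa/L_i}$. Define

$$e_{ij}^2=\frac1{n_j}\sum_{t=1}^T\rho_i(a_{j,t},\theta_t)^2,\qquad e_i^2=\sum_{j=0}^Je_{ij}^2.$$

**Lemma 1.** *Let $w_1,\dots,w_T$ be arbitrary vectors, and define $\theta_t$ by the second formula in (4). Then*

$$\frac1T\sum_t\langle\nabla f(\theta_t),w_t-\theta^*\rangle\ge F(\bar\theta)-\frac{F_0}8+\frac1{32\Lambda}\sum_ie_i^2. \tag{8}$$

*For each $i$ there are numbers $r_{t,i}\ge0$ with*

$$\rho_i(\theta_t,0)\le3\sqrt\Lambda\,e_i+r_{t,i},\qquad \sum_tr_{t,i}^2\le ne_i^2. \tag{9}$$

*Moreover,*

$$\Big(\sum_tw_{t,i}^2\Big)^{1/2}\le2\lambda_ine_i,\qquad \max_t\Big|\sum_{s\le t}w_{s,i}\Big|\le2\lambda_iT\sqrt\Lambda\,e_i. \tag{10}$$

*Proof.* Rearranging (4) gives

$$w_t=\theta_t+\sum_j\gamma_j(\theta_t-a_{j,t}). \tag{11}$$

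We have $\langle\nabla f(\theta_t),\theta_t-\theta^*\rangle\ge F(\theta_t)$ and

$$\langle\nabla f(\theta_t),\theta_t-a_{j,t}\rangle=F(\theta_t)-F(a_{j,t})+B(a_{j,t},\theta_t).$$

Jensen's inequality and $F\ge0$ give $\sum_tF(a_{j,t})\le n_jF_0+\sum_tF(\theta_t)$. Since $\gamma_jn_j=T/(8(J+1))$, summing proves (8).

For $j<J$, both $a_{j,t}$ and $a_{j+1,t}$ are constant on each level-$j$ block. Apply the triangle inequality through each iterate in that block, average, and use Cauchy–Schwarz. This gives

$$\rho_i(a_{j,t},a_{j+1,t})\le e_{ij}+\sqrt2\,e_{i,j+1}.$$

As $a_{J,t}=0$, summing over $j$ gives $\rho_i(a_{0,t},0)\le3\sqrt\Lambda\,e_i$. So (9) holds with $r_{t,i}=\rho_i(\theta_t,a_{0,t})$. In particular, every set $I$ of at least $n$ steps satisfies

$$\sum_{t\in I}\rho_i(\theta_t,0)\le4|I|\sqrt\Lambda\,e_i. \tag{12}$$

By (11), the first quantity in (10) is at most $\lambda_i\big(\sqrt T\,e_{iJ}+\sum_j\gamma_j\sqrt{n_j}\,e_{ij}\big)$. This is at most $2\lambda_ine_i$, because $\sqrt T\le n=T/\sqrt n$.

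For the second quantity, the sum $\sum_{s\le t}(\theta_s-a_{j,s})$ telescopes. What remains is a combination, with coefficients in $[0,1]$, of iterates in the current and preceding level-$j$ blocks. By (12), its $i$th entry has size at most $8\lambda_in_j\sqrt\Lambda\,e_i$. Multiply by $\gamma_j$, sum over $j$, and add $\sum_s|\theta_{s,i}|\le\lambda_iTe_i$. ∎

The next lemma concerns one coordinate, whose index we omit. Let $X_h(g)=\operatorname{sign}(g)(|g|-h)_+$ be the part of $g$ removed by clipping at $h$.

**Lemma 2.** *For any gradient sequence, any $\tau\le T$ and any $u\in\mathbb R$, the numbers $w_t=p_t^+-p_t^-$ produced by (5) and (6) satisfy*

$$\sum_{t\le\tau}g_t(w_t-u)\le h_\tau\big(8\delta+|u|+4|u|\ln(1+|u|/\delta)\big)+\sum_{t\le\tau}X_{h_{t-1}}(g_t)\,w_t, \tag{13}$$

$$\max_{t\le\tau}|w_t|\le5\delta+5\Big(\frac1n\sum_{t\le\tau}w_t^2\Big)^{1/2}. \tag{14}$$

*Proof.* We always have $\hat h_t\le h_t$, and a reset at least doubles $h$. A *phase* is a maximal interval of steps $t\le\tau$ on which $h_{t-1}$ has a constant value $h$. It starts with $p^\pm=\delta$, and only its last step can be a reset.

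Let $\tilde g_t=g_t-X_h(g_t)$. Then $|\tilde g_t|\le h$, we have $\tilde g_t=g_t$ except possibly at a reset, and $\sum\tilde g_t^2\le2h^2$ over the phase. Define $P^\pm=\delta\prod\big(1\mp\tilde g_t/(2h)\big)$, with the product over the phase. Telescoping, and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, give

$$\sum\tilde g_tw_t=2h(2\delta-P^+-P^-),\qquad \mp\sum\tilde g_t\le2h\Big(\ln\frac{P^\pm}\delta+\frac12\Big).$$

For $u\neq0$, the maximum of $|u|\ln(x/\delta)-x$ over $x>0$ is $|u|\ln(|u|/\delta)-|u|$. Hence, for all $u$,

$$\sum\tilde g_t(w_t-u)\le2h\big(2\delta+|u|\ln(1+|u|/\delta)\big).$$

The values of $h$ over all phases sum to at most $2h_\tau$. Also $\sum_{t\le\tau}|X_{h_{t-1}}(g_t)|\le\sum_{\text{resets}}h_t/2\le h_\tau$. This proves (13).

Since $p_t^+p_t^-\le\delta^2$, we have $|w_t|\le\max(p_t^+,p_t^-)\le|w_t|+\delta$. Let $s\le t$ lie in one phase, with $t-s<n$. Then $g_s+\dots+g_{t-1}$ is a signed sum of at most three of the numbers $m_{s-1},\dots,m_{t-1}$, each of size at most $h$. Therefore $p_t^\pm\le e^{3/2}p_s^\pm\le5p_s^\pm$.

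If the phase began within the last $n$ steps, this gives $|w_t|\le5\delta$. Otherwise $|w_t|\le5(|w_s|+\delta)$ for $n$ values of $s$, and averaging gives (14). ∎

We also need a standard concave martingale inequality. If $U_t\ge0$ are adapted and integrable, and $V_t=\sum_{s\le t}\mathbb E_{s-1}U_s$, then

$$\mathbb E\Big(\sum_{t\le T}U_t\Big)^{1/2}\le\tfrac32\,\mathbb E\sqrt{V_T}. \tag{15}$$

Indeed, $2(\sum U_t)^{1/2}\le\sqrt{V_T}+\sum U_t/\sqrt{V_t}$, with $0/0=0$. The last sum has expectation $\mathbb E\sum(V_t-V_{t-1})/\sqrt{V_t}\le2\,\mathbb E\sqrt{V_T}$.

**Lemma 3.** *Under the hypotheses of Theorem 1, suppose that $F_0\le R^4$. There is an event $\mathcal E$ of probability at least $1-R^{-3}$ such that, for an absolute constant $C_1$,*

$$\mathbb E[F(\bar\theta)\mathbf 1_{\mathcal E}]\le F_0/4+R^{-4}+C_1\Lambda^2\kappa\sigma^2/T.$$

*Proof.* For the analysis only, let $g_t^0=\nabla f_{\zeta_t}(0)$. Call step $t$ *exceptional* for coordinate $i$ if $\max(|g_{t,i}|,|g_{t,i}^0|)>h_{t-1,i}$. Let $\tau$ be the first step at which some coordinate has had $\Lambda$ exceptional steps, or $T$ if there is none.

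Modify the run by setting $w_t=\theta^*$ for $t>\tau$, and continue to define $\theta_t,g_t,m_t,v_t$ by the same formulas. On $\mathcal E=\{\tau=T\}$ nothing changes. We analyze the modified run. Its vectors $w_t$ and $\theta_t$ are determined before $\zeta_t$ is drawn. They are also bounded by a deterministic constant, so all expectations below are finite.

Put

$$\bar F=F_0+2R^{-4},\qquad Z^2=\mathbb E\sum_ie_i^2,\qquad Y=\sqrt{\bar F}+Z/\sqrt\Lambda,\qquad \sigma_{0,i}^2=\mathbb E(g_{1,i}^0)^2.$$

From the choice of $\delta$ and from (1) and (2),

$$\delta^2\sum_i(L_i+L_i^{-1})\le\bar F,\quad \|\theta^*\|_L^2\le2\kappa F_0,\quad \|\nabla f(0)\|_*^2\le2F_0,\quad \sum_i\frac{\sigma_{0,i}^2}{L_i}\le2\sigma^2+4F_0. \tag{16}$$

By unbiasedness and (13),

$$\mathbb E\sum_{t\le T}\langle\nabla f(\theta_t),w_t-\theta^*\rangle=\mathbb E\sum_{t\le\tau}\langle g_t,w_t-\theta^*\rangle\le A_1+A_2+A_3.$$

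Here $A_1$ is the expectation of the first term of (13), with $u=\theta_i^*$, summed over $i$. The other two terms are

$$A_2=\mathbb E\sum_i\sum_{t\le\tau}X_{h_{t-1,i}}(g_{t,i}^0)\,w_{t,i},\qquad A_3=\mathbb E\sum_i\sum_{t\le\tau}\big(X_{h_{t-1,i}}(g_{t,i})-X_{h_{t-1,i}}(g_{t,i}^0)\big)w_{t,i}.$$

*The term $A_1$.* We have $h_{\tau,i}\le2\max(\sqrt{v_{T,i}},\max_t|m_{t,i}|)$. Since $\sum_t\rho_i(\theta_t,0)^2\le Te_i^2$,

$$\mathbb Ev_{T,i}\le\delta^2+3T\sigma_{0,i}^2+2TL_i\,\mathbb Ee_i^2.$$

Split $m_{t,i}$ into a sum of true partial derivatives and a difference of two values of the martingale $\sum_{s\le t}(g_{s,i}-\partial_if(\theta_s))$. By (12), the first part has size at most $n|\partial_if(0)|+4n\sqrt{L_i\Lambda}\,e_i$. By Doob's inequality, the maximum of the second part has second moment at most $16\,\mathbb Ev_{T,i}$. Using (16) and $T\le n^2$, we obtain

$$H^2:=\mathbb E\sum_i\frac{h_{\tau,i}^2}{L_i}\lesssim T\sigma^2+n^2\bar F+n^2\Lambda Z^2\lesssim T\sigma^2+n^2\Lambda^2Y^2. \tag{17}$$

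Since $\kappa\le T\le R$, (16) gives $\ln(1+|\theta_i^*|/\delta)\lesssim\Lambda$. By Cauchy–Schwarz, $A_1\lesssim\Lambda\sqrt{\kappa\bar F}\,H$.

*The term $A_2$.* Given the past, the mean of $X_{h_{t-1,i}}(g_{t,i}^0)$ is $\beta_i^+(h_{t-1,i})-\beta_i^-(h_{t-1,i})$, where $\beta_i^\pm(h)=\mathbb E(\pm g_{1,i}^0-h)_+$. Both functions are nonnegative and nonincreasing, and $h_{t,i}$ is nondecreasing in $t$. Abel summation gives

$$A_2\le\sum_i\mathbb E\Big[(\beta_i^++\beta_i^-)(h_{0,i})\,\max_t\Big|\sum_{s\le t}w_{s,i}\Big|\Big].$$

By Cauchy–Schwarz,

$$(\beta_i^++\beta_i^-)(h_{0,i})^2\le\sigma_{0,i}^2\Pr\big(|g_{1,i}^0|>h_{0,i}\,\big|\,h_{0,i}\big).$$

The warm-up makes $h_{0,i}$ at least the maximum of $T$ independent copies of $|g_{1,i}^0|$. So the last probability has mean at most $1/T$. With (10) and (16), this yields

$$A_2\lesssim\sqrt{\kappa T\Lambda}\,\big(\sigma+\sqrt{F_0}\big)Z.$$

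*The term $A_3$.* Only exceptional steps contribute, and each coordinate has at most $\Lambda$ of them up to time $\tau$. The map $X_h$ is 1-Lipschitz. By Cauchy–Schwarz and (15),

$$A_3\le\sqrt\Lambda\sum_i\mathbb E\Big(\sum_{t\le\tau}(g_{t,i}-g_{t,i}^0)^2w_{t,i}^2\Big)^{1/2}\lesssim\sum_i\sqrt{\Lambda L_i}\;\mathbb E\Big(\sum_{t\le\tau}\rho_i(\theta_t,0)^2w_{t,i}^2\Big)^{1/2}.$$

By (9), then (14) and (10), the last root is at most

$$3\sqrt\Lambda\,e_i\Big(\sum_tw_{t,i}^2\Big)^{1/2}+\sqrt n\,e_i\max_{t\le\tau}|w_{t,i}|\;\lesssim\;\sqrt\Lambda\,\lambda_ine_i^2+\sqrt n\,\delta e_i.$$

Hence $A_3\lesssim\Lambda\sqrt\kappa\,nZ^2+\sqrt{\Lambda n\bar F}\,Z$.

*Combining the terms.* Since $\sqrt T\le n$ and $n/T=T^{-1/3}$, the three bounds give

$$\frac{A_1+A_2+A_3}T\lesssim\Lambda\sigma\sqrt{\frac\kappa T}\,Y+\frac{\Lambda^2\sqrt\kappa}{T^{1/3}}\,Y^2.$$

For large $C$, the hypothesis on $T$ and Young's inequality bound the left side by $Y^2/128+C_1\Lambda^2\kappa\sigma^2/T$. Insert this in (8) and use $Y^2\le2\bar F+2Z^2/\Lambda$. We get

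$$\mathbb EF(\bar\theta)+\frac{Z^2}{64\Lambda}\le\frac{\bar F}4+\frac{C_1\Lambda^2\kappa\sigma^2}T, \tag{18}$$

which implies the stated inequality.

*The probability of $\mathcal E$.* If $\tau<T$, then one of the following holds for some $i$.

1. At least $\Lambda/2$ of the numbers $|g_{t,i}^0|$ exceed all $T$ warm-up values. By exchangeability, this has probability at most $2^{-\Lambda/2}$ for each $i$, and at most $R^{-9}$ in total.
2. Coordinate $i$ has had at least $\Lambda/2$ resets by time $\tau$. Then $h_{\tau,i}^2/L_i\ge2^\Lambda\delta^2/R\ge R^{13}$. By (18), $Y^2\lesssim R^4$, so (17) gives $H^2\lesssim R^8$. This case therefore has probability $O(R^{-5})$ in total.

Since $R\ge T\ge C$, the sum is at most $R^{-3}$. ∎

**Proof of Theorem 1.** Let $F_k$ be the gap after epoch $k$, with $F_0\le\Delta$. Let $\mathcal G_k$ be the event that $F_0,\dots,F_{k-1}\le R^4$ and that the event of Lemma 3 holds in each of the first $k$ epochs. Applying Lemma 3 conditionally and using induction,

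$$\mathbb E[F_k\mathbf 1_{\mathcal G_k}]\le4^{-k}\Delta+\tfrac43\big(R^{-4}+C_1\Lambda^2\kappa\sigma^2/T\big)\le3R.$$

Markov's inequality and Lemma 3 give $\Pr(\mathcal G_{k-1}\setminus\mathcal G_k)\le4R^{-3}$. As $S\le R$, the event $\mathcal G=\mathcal G_S$ has the required properties. ∎

### B. Lower Bound Proof

Take $M=\lfloor\sqrt{\kappa/224}\rfloor\ge2$. Let $j$ be the largest integer with $16^{-j}\Delta/96>\epsilon$. Then $j\ge2$, and $j$ is of order $\log(\Delta/\epsilon)$. Put

$$K=jM,\qquad \omega=c_0K^{-8}\min(\sqrt\epsilon,\sigma)/\sqrt\Delta,$$

where $c_0$ is a small absolute constant. Note that $q^K\ge4^{-j}>\sqrt{\epsilon/\Delta}$. We study (7) from the starting point $0$, and rescale at the end.

**Step 1: Curvature.** Let $L_i=8$ on soft coordinates and $L_i=8M^2$ on stiff ones.

Each thresholded term of (7) is a multiple of $\frac12D_+^2$, where $D=\|A\theta\|-\alpha r(\theta)$ with $\|A\|\le2$ and $0<\alpha\le8$. Such a term has a locally Lipschitz gradient and is smooth off the null set $\{D=0\}$. It therefore suffices to bound Hessians off these sets.

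Where $D>0$, the Hessian of the term is $\nabla D\nabla D^\top+D\nabla^2D$. We have

$$\|\nabla r\|\le\eta,\qquad \|\nabla^2r\|\le\eta/\sqrt{1+\|\theta\|^2},\qquad D\le2\|\theta\|.$$

So treating $r$ as a constant changes this Hessian by at most $4\alpha\eta+\alpha^2\eta^2+2\alpha\eta\le64\eta$ in norm. The absolute weights of these terms sum to at most $4KM^2$, so the total change is at most $\omega$. Let $\mathcal H_\zeta$ be the Hessian computed with $r$ held constant and with the term $\frac\omega2\|\theta\|^2$ omitted. Then

$$\mathcal H_\zeta\preceq\nabla^2f_\zeta\preceq\mathcal H_\zeta+2\omega I.$$

Fix a direction $u$, and let $\nu_l=\langle c_l,u\rangle$. Let $u_\perp$ be the part of $u$ orthogonal to all $c_l$, and let $u_{\rm st}$ be its restriction to the stiff coordinates. The first two terms of (7) contribute

$$\|u_\perp\|^2+\sum_{l:\,|z_l|<8r}\nu_l^2$$

to $u^\top\mathcal H_\zeta u$, and the third contributes $\nu_1^2/M$. Link $l$ contributes between $0$ and $W_l[(\nu_l-q_l\nu_{l-1})^2+\omega^2\nu_l^2]$. Thus $f_\zeta$ is convex.

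The vector $c_{2k}-c_{2k-1}$ has squared norm 2 and is supported on the stiff coordinates of group $k$. The odd links involve disjoint pairs of indices. With $\omega\le1/M$, it follows that

$$u^\top\nabla^2f_\zeta\,u\le6\|u\|^2+2M^2\|u_{\rm st}\|^2\le\|u\|_L^2.$$

For strong convexity, note that $\mathbb EW_l=1$. If $\|y_l\|\ge2\omega r$, link $l$ contributes at least $\frac12(\nu_l-q_l\nu_{l-1})^2$ on average. Otherwise $|z_l|<2r$ and $|z_{l-1}|<8r$, so both $\nu_l^2$ and $\nu_{l-1}^2$ appear in the first contribution. In that case we use $(\nu_l-q_l\nu_{l-1})^2\le2\nu_l^2+2\nu_{l-1}^2$. Each index lies in at most two links, so

$$u^\top\nabla^2f\,u\ge\|u_\perp\|^2+\frac Q4,\qquad Q=\frac{\nu_1^2}M+\sum_{l\ge2}(\nu_l-q_l\nu_{l-1})^2.$$

Let $\Gamma$ be the weighted shift with $(\Gamma\nu)_l=q_l\nu_{l-1}$ and $(\Gamma\nu)_1=0$. Then $\|\Gamma\|\le1$ and $\|\Gamma^2\|\le q$, so $\|(I-\Gamma)^{-1}\|\le2M$. The first column of $(I-\Gamma)^{-1}$ is $(1,1,q,q,q^2,q^2,\dots)$, with squared norm at most $2M$. By Cauchy–Schwarz, $\|\nu\|^2\le6M^2Q$.

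Also $\|u_{\rm st}\|^2\le2\|u_\perp\|^2+\sum_k(\nu_{2k}-\nu_{2k-1})^2$. Therefore

$$\|u\|^2\le24M^2\,u^\top\nabla^2f\,u,\qquad \|u_{\rm st}\|^2\le4\,u^\top\nabla^2f\,u. \tag{19}$$

Together these give $\|u\|_L^2\le224M^2\,u^\top\nabla^2f\,u\le\kappa\,u^\top\nabla^2f\,u$. The first two conditions of (1) hold.

**Step 2: The minimizer and the noise.** We have $f\ge0$ and $f(0)=1/(2M)$. Let

$$\theta^\circ=\sum_{k=1}^Kq^{k-1}(c_{2k-1}+c_{2k}),\qquad\text{so that }\|\theta^\circ\|^2\le2M.$$

At this point $z_1=1$, $r\le\omega$ and $\|y_l\|\le\omega$. Each link has a gradient of norm at most $3W_l\omega$. The first two terms of (7) together have a gradient of norm at most $\omega\sqrt{2M}+2K(8r+8\eta)$. Hence $\|\nabla f_\zeta(\theta^\circ)\|\lesssim K^3\omega$ for every $\zeta$. By (19) and smoothness,

$$\|\theta^*-\theta^\circ\|\lesssim K^5\omega,\qquad \|\nabla f_\zeta(\theta^*)\|\lesssim K^7\omega. \tag{20}$$

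Replace $f_\zeta(\theta)$ by $\lambda^2f_\zeta(\theta/\lambda)$, with $\lambda^2=2M\Delta$. This preserves the curvature bounds. It makes the initial gap at most $\Delta$ and the variance $O(K^{15}\omega^2\Delta)\le\sigma^2$. The rescaled problem thus belongs to $\mathcal P(\kappa,\sigma,\Delta)$. We continue in the unscaled variables.

**Step 3: What the optimizer can learn.** Suppose that $N\le KM^2/16$. Run the optimizer against the following simulated oracle. It keeps a stage $k$, initially 1, and has disclosed $c_1,\dots,c_{2k-1}$.

On a call $(\theta,\zeta)$, the oracle inspects $\zeta(1),\dots,\zeta(k)$. It answers using (7), with the first sum restricted to $l\le2k-1$ and the second to $l\le2k$. If $\zeta(k)=0$, this answer involves only disclosed vectors. If $\zeta(k)=1$, the oracle also discloses $c_{2k}$ and $c_{2k+1}$ and moves to stage $k+1$. We abort the simulation if the number of moves reaches $K/2$.

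At stage $k$, the bit $\zeta(k)$ of any available sample is either uninspected or known to be 0. Each call therefore causes a move with conditional probability at most $M^{-2}$, even if a sample is reused. The expected number of moves is at most $K/16$, so the simulation aborts with probability at most $1/8$.

Condition on the optimizer's random seed and on everything disclosed or inspected before a call at stage $k$. The query $\theta$ is then fixed. The stiff coordinates of group $k$, and all choices in later groups, remain independent and uniform.

For each $l\ge2k$, after also conditioning on $c_{l-1}$ when $l$ is even, $z_l$ is a sum of independent signs whose squared coefficients total at most $2\|\theta\|^2/b$. Hoeffding's inequality gives

$$\Pr\big(|z_l|\ge\omega r(\theta)/3\big)\le2\exp(-b\omega^2\eta^2/36).$$

The same bound holds for the output. Choose $b$ to be a sufficiently large multiple of $(\omega\eta)^{-2}\log K$. Outside an event of probability $1/8$, every query and the output then satisfy

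$$|z_l|<\omega r/3\qquad\text{for all }l\ge2k, \tag{21}$$

where $k$ is the current stage.

Under (21), every omitted term of (7) vanishes in a neighborhood of the query. By induction on the calls, the simulated run equals the true run. So, with probability at least $3/4$, the true output $\hat\theta$ satisfies (21) for some $k\le\lceil K/2\rceil\le K-M$.

**Step 4: The error of the output.** Work on this event. The last $2M$ chain coordinates of $\theta^\circ$ are at least $q^K$. If $\|\hat\theta-\theta^\circ\|\le\sqrt M$, then $r(\hat\theta)\le\omega$, and (21) makes the corresponding coordinates of $\hat\theta$ at most $q^K/4$ in size. Whether or not this condition holds, we get $\|\hat\theta-\theta^\circ\|\ge\sqrt M\,q^K$.

By (20) and the choice of $\omega$, it follows that $\|\hat\theta-\theta^*\|\ge\frac12\sqrt M\,q^K$. Then (19) gives $F(\hat\theta)\ge q^{2K}/(192M)$. After rescaling, the error is at least $16^{-j}\Delta/96>\epsilon$.

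Averaging over the vectors $c_l$ yields a fixed problem on which the optimizer fails with probability at least $3/4$. Hence a successful optimizer needs

$$N>KM^2/16\gtrsim\kappa^{3/2}\log(\Delta/\epsilon).$$

The dimension $d_0=Kb$ is polynomial as claimed. For larger $d$, add $\frac12\theta_i^2$ for each extra coordinate.

**Step 5: The noise term.** In one coordinate, take $L_1=1$ and $f_\zeta(\theta)=\theta^2/(2\kappa)-\zeta\theta$, padding the other coordinates as above. Let $\zeta$ be Gaussian with variance $\sigma^2$ and mean $\pm2\sqrt{\epsilon/\kappa}$. Both problems have initial gap $2\epsilon\le\Delta$, and an $\epsilon$-accurate output identifies the sign of the mean.

The Kullback–Leibler divergence between the two laws is $8\epsilon/(\kappa\sigma^2)$ per sample, and $N$ calls involve at most $N$ samples. Success with probability $2/3$ on both problems requires total variation at least $1/3$. Pinsker's inequality then gives $N\ge\kappa\sigma^2/(36\epsilon)$.

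The larger of the two lower bounds is at least half their sum, which proves Theorem 2. ∎
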